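# Monotone-Transformable Singularity Problems: When Is Curvature Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which smooth vector fields become monotone after a choice of Riemannian metric. It will be shown that every strongly monotone vector field on a complete Riemannian manifold is carried by a global diffeomorphism to a strongly monotone operator on $\mathbb{R}^n$. This operator can be made the gradient of a strongly convex function exactly when the linearization at the singularity is diagonalizable over $\mathbb{R}$. No growth condition is imposed. The key step is that every positive lower semicontinuous function on the sphere is the escape time of a strongly convex gradient flow. When the singularities form a normally hyperbolic manifold, we characterize the fields that are monotone for some complete, some Hadamard and some Euclidean metric. In this class hyperbolic space can replace every Hadamard manifold, but Euclidean space cannot. Examples with a degenerate singularity show that strong monotonicity and normal hyperbolicity cannot be dropped.

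## 1 Introduction

Convexity and monotonicity depend on a metric, while minimizers and singularities do not. Rapcsák [14] and Udrişte [17] used this freedom to turn non-convex problems into convex ones. Da Cruz Neto, Ferreira, Lucambio Pérez and Németh [4] extended the idea to the problem

$$\text{Find } p\in M \text{ such that } X(p)=0, \tag{1}$$

where $X$ is a vector field on $M$. They solved (1) by a proximal point algorithm when $X$ is monotone for a Hadamard metric on $M$, and they found such metrics in a list of examples. Most of these metrics are flat, and so amount to a change of variables.

Two questions remain. Which vector fields can be transformed into monotone ones? When does a curved metric achieve more than a change of variables? The following problems in $\mathbb{R}^2$ illustrate the answers.

**Problem 1.1.** In (1) take $X(p)=(1+p_1^2p_2^2)\,p$.

**Problem 1.2** ([4, Problem 4.4]). In (1) take $X(p)=\big(e^{p_1}(\cosh p_2-1),\,e^{-p_1}\sinh p_2\big)$.

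Neither field is monotone in the classical sense. We shall see that, in suitable global coordinates, the first is the gradient of a strongly convex function. The second is monotone for a hyperbolic metric, but no change of variables makes it a monotone operator.

Call $X$ *convergent* if every trajectory of $-X$ exists for all positive times and converges to a singularity. Our results, all for smooth fields, are the following.

* A convergent field with exactly one singularity is a monotone operator in some global coordinates of $M$, ranging over $\mathbb{R}^n$, as soon as it is one in some chart around the singularity (Theorem 2).
* Every strongly monotone field on a complete manifold is a strongly monotone operator on $\mathbb{R}^n$ in some global coordinates, with an arbitrarily small loss of modulus. It can be made a strongly convex gradient iff its linearization is diagonalizable over $\mathbb{R}$ (Theorem 3).
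* Let the singular set $S$ be a normally hyperbolic manifold. Then $X$ is monotone for some complete metric iff it is convergent and its normal eigenvalues have positive real parts. The metric can be Hadamard iff, in addition, $S$ is diffeomorphic to a Euclidean space, and then curvature $-1$ suffices. It can be Euclidean iff $X$ also splits as a product (Theorem 4).
* Every non-flat Hadamard manifold carries a strictly monotone field, with one degenerate singularity, that is not monotone for any flat metric (Theorem 5).

For functions, the corresponding question is studied by Wang and Ye [18]. Boumal, Criscitiello and Rebjock [2] proved that a smooth globally Polyak–Łojasiewicz function on a contractible complete manifold is convex for some complete metric. Their metric can be Euclidean iff the set of minimizers is diffeomorphic to a Euclidean space. Theorem 4 shows that vector fields behave differently.

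Strong monotonicity of $X$ is contraction of $-X$ in the sense of [12]. Contraction metrics on the basin of a hyperbolic equilibrium are constructed in [7, 8], and the equivalence of items 1 and 2 of Theorem 3 is a variant of these converse theorems. The work closest to ours concerns global linearization: Lan and Mezić [11], Eldering, Kvalheim and Revzen [5], and Kvalheim and Sontag [10]. It extends a local conjugacy along the flow, an idea that we shall also use. When the flow of $X$ is complete, this idea gives the Euclidean coordinates quickly.

A conjugacy onto a linear field on $\mathbb{R}^n$ is impossible, however, if one trajectory of $X$ escapes to infinity in finite time. This is typical of superlinear fields, such as that of Problem 1.1. For such fields Yi and Manchester [19] work on a compact set. Grüne, Sontag and Wirth [9] need no completeness, but they control only the distance to the equilibrium, with coordinates that are singular there. Bárta, Chill and Fašangová [1] obtain a gradient structure away from the equilibria, for a general metric and without convexity.

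The difficulty is that the escape time is preserved by every change of variables, and it can be an arbitrary positive lower semicontinuous function of the direction. One might expect Euclidean convexity to restrict this invariant. Theorem 1, on which our Euclidean results rest, shows that it does not.

## 2 Basic Concepts

We refer to [15] for Riemannian geometry. Throughout, $M$ is a connected manifold of dimension $n\ge1$, and all data are $C^\infty$ unless stated otherwise. A metric on $M$ is *Euclidean* if it makes $M$ isometric to $\mathbb{R}^n$. In $\mathbb{R}^n$, $B_r$ is the open ball of radius $r$ about $0$ and $\mathbb{S}$ is the unit sphere.

A vector field $X$ is *$\mu$-monotone* for a metric $g$ if

$$(\mathcal{L}_Xg)(v,v)=2\langle\nabla_vX,v\rangle\ge2\mu\|v\|^2 \tag{2}$$

for all tangent vectors $v$. It is *monotone* if this holds with $\mu=0$, and *strongly monotone* if it holds with some $\mu>0$. It is *strictly monotone* if $\langle X,\gamma'\rangle$ is strictly increasing along every non-constant geodesic $\gamma$. These are the notions of [4, 13]. The word *operator* always refers to the standard metric of $\mathbb{R}^n$.

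Let $\varphi_t$ be the flow of $X$. The *escape time* of $p$ is

$$T_X(p)=\sup\{t:\varphi_t(p)\text{ is defined}\}\in(0,\infty].$$

A *conjugacy* from $X$ to $Y$ is a diffeomorphism $\Phi$ with $Y=d\Phi\circ X\circ\Phi^{-1}$. If $Y$ is $\mu$-monotone for $g$, then $X$ is $\mu$-monotone for $\Phi^*g$.

Recall that a lower semicontinuous function from a manifold to $(0,\infty]$ is the limit of a strictly increasing sequence of positive continuous functions. By inserting smooth functions between consecutive terms and multiplying by increasing cut-offs, one also writes it as a series of nonnegative smooth functions with compact supports.

**Lemma 1.** Let $X$ be $\mu$-monotone for a complete metric, $\mu\ge0$. Then, for $t\ge0$, $\varphi_{-t}$ is defined on $M$ and is $e^{-\mu t}$-Lipschitz. The eigenvalues of $DX$ at a singularity have real parts at least $\mu$. If $\mu>0$, then $X$ is convergent and has exactly one singularity.

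*Proof.* By (2), $d\varphi_{-t}$ multiplies lengths by at most $e^{-\mu t}$. Applying this to $X$, we see that the trajectories of $-X$ have bounded speed, and finite length if $\mu>0$. Hence they exist for all positive times, and they converge if $\mu>0$. In that case the limit is the unique fixed point of $\varphi_{-1}$. At a singularity $\nabla X=DX$, so (2) bounds the eigenvalues. □

An open set $U$ is *absorbing* for $X$ if all trajectories of $X$ exist for negative times, $\varphi_{-t}(U)\subset U$ for $t\ge0$, and every trajectory meets $U$.

**Lemma 2.** Let $U\subset M$ and $V\subset N$ be absorbing for $X$ and $Y$, and let $h:U\to V$ be a conjugacy with $T_X\le T_Y\circ h$. Then $h$ extends to a conjugacy from $X$ to $Y|_\Omega$, where $\Omega\subset N$ is absorbing. If $T_X=T_Y\circ h$, then $\Omega=N$. The same holds for homeomorphisms that commute with the flows.

*Proof.* Let $\psi_t$ be the flow of $Y$. Given $x$, choose $t\ge0$ with $\varphi_{-t}(x)\in U$ and set $\Phi(x)=\psi_t(h(\varphi_{-t}(x)))$. This is defined because $T_X\le T_Y\circ h$, and it does not depend on $t$. One value of $t$ serves for all points near $x$, and also for any two given points. Hence $\Phi$ is an injective local diffeomorphism (or homeomorphism). Its image is $\{\psi_t(h(u)):u\in U,\ 0\le t<T_X(u)\}$, and the assertions follow. □

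## 3 Convex Functions With Prescribed Escape Times

Fix $\mu>0$. We shall assemble a convex function from infinitely many annular pieces, each of which delays the trajectories by a controlled amount.

### 3.1 Shells

A *shell* with radius $R>1$, inner slope $a>\mu$ and outer slope $a'>\mu$ is a function $F:\mathbb{R}^n\to\mathbb{R}$ such that

$$\operatorname{Hess}F\ge\mu I,\qquad \nabla F(x)=ax\ \text{ for }|x|\le1,\qquad \nabla F(x)=a'x\ \text{ for }|x|\ge R.$$

Since $\langle\nabla F(x),x\rangle\ge\mu|x|^2$, the trajectory of $\nabla F$ from $\theta\in\mathbb{S}$ crosses the sphere of radius $R$ exactly once, at a time $\tau(\theta)$ and at a point $R\,h(\theta)$. The function $\tau$ is continuous and $h$ is a diffeomorphism of $\mathbb{S}$. We call $(\tau,h)$ the *data* of the shell.

If the inner slope of a shell $\tilde F$ is $a'$, we can *append* it to $F$ by forming

$$F(x)+R^2\tilde F(x/R)-\tfrac{a'}2|x|^2 .$$

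The gradient of this function is $\nabla F(x)$ for $|x|\le R$ and $R\nabla\tilde F(x/R)$ for $|x|\ge R$. So it is a shell, the radii multiply, and its data are

$$(\tau,h)*(\tilde\tau,\tilde h)=(\tau+\tilde\tau\circ h,\ \tilde h\circ h). \tag{3}$$

**Lemma 3.** For $a>\mu$, $a'\ge2\mu$ and every constant $c\ge2/a'$ there is a shell with slopes $a,a'$ and data $(c,\mathrm{id})$.

*Proof.* Put $R=1+2a/a'$. Then $a'R-a=a+a'>\mu(R-1)$. Hence there is a smooth function $v$ with $v'\ge\mu$, $v(r)=ar$ on $[0,1]$ and $v(r)=a'r$ on $[R,\infty)$. Take $\nabla F(x)=v(|x|)x/|x|$. The eigenvalues of the Hessian are $v'$ and $v/r$, so they are at least $\mu$. The crossing time is at most $(R-1)/a=2/a'$. Enlarging the radius gives every larger time. □

### 3.2 Attainable Pairs

Let $b:\mathbb{S}\to[0,\infty)$ and $h:\mathbb{S}\to\mathbb{S}$ be continuous. The pair $(b,h)$ is *attainable* if, for every $a>\mu$, it is a uniform limit of data of shells with inner slope $a$.

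Attainable pairs are closed under uniform limits. By uniform continuity, they are also closed under the product (3). By Lemma 3,

$$\text{if a shell with inner slope }A\ge2\mu\text{ has data }(\tau,h),\text{ then }(\tau+2/A,\,h)\text{ is attainable.} \tag{4}$$

Fix $e\in\mathbb{S}$, and let $\omega\in[0,\pi]$ denote the angle from $e$. A map of $\mathbb{S}$ is *zonal* if it acts on every meridian from $e$ to $-e$ by $\omega\mapsto\kappa(\omega)$, for one increasing homeomorphism $\kappa$ of $[0,\pi]$. For $n=1$ the only zonal map is the identity.

**Lemma 4.** If $h$ is zonal, then $(0,h)$ is attainable.

*Proof.* For $n=1$ use Lemma 3. For $n\ge2$ we may assume, by density, that $\kappa$ is a diffeomorphism equal to the identity near $0$ and $\pi$. Let $\kappa_s=(1-\sigma(s))\mathrm{id}+\sigma(s)\kappa$, where $\sigma:\mathbb{R}\to[0,1]$ vanishes for $s\le0$ and equals $1$ for $s\ge1$. This isotopy is generated by a field $v_s(\omega)\partial_\omega$ that vanishes near the poles. The field is the spherical gradient of

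$$u(s,\theta)=\int_0^{\omega(\theta)}v_s .$$

The function $u$ is smooth on $\mathbb{R}\times\mathbb{S}$ and vanishes for $s\notin(0,1)$. For small $\varepsilon>0$ put $A=\varepsilon^{-2}$ and

$$F(x)=A|x|^2\Big(\tfrac12+\varepsilon\,u\big(\varepsilon\ln|x|,\,x/|x|\big)\Big).$$

We have $\operatorname{Hess}F=A(I+O(\varepsilon))$ uniformly in $x$. So $F$ is a shell with both slopes $A$ and radius $e^{1/\varepsilon}$. In the variables $s=\varepsilon\ln|x|$ and $\theta=x/|x|$ its gradient flow is

$$s'=\varepsilon A(1+2\varepsilon u+\varepsilon^2u_s),\qquad\theta'=\varepsilon A\,\nabla_\theta u.$$

Thus the crossing time is $O(\varepsilon)$ and $d\theta/ds=(1+O(\varepsilon))\nabla_\theta u$. The data therefore converge uniformly to $(0,h)$ as $\varepsilon\to0$, and (4) completes the proof. □

**Lemma 5.** For $d,\varepsilon>0$ there is an attainable pair $(b,\mathrm{id})$ with

$$b\le d+\varepsilon,\qquad b(e)\ge d,\qquad b(-e)\le\varepsilon.$$

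*Proof.* Choose $A\ge\max\{2\mu,5/\varepsilon\}$ so large that $R=\exp(Ad)\ge2$. Let $\beta$ be a convex function on $\mathbb{R}$ with bounded derivative, such that $\beta=0$ on $(-\infty,1]$ and $\beta'\ge R$ on $[2,\infty)$. Put

$$G(x)=\tfrac12|x|^2+\beta(-\langle e,x\rangle),\qquad Q(x)=C(|x|^2-2R^2).$$

For large $C\ge1$ we have $Q\le G-2$ on $|x|\le R$ and $Q\ge G+2$ on $|x|\ge2R$. Take a smooth convex $m$ with $m(t)=|t|$ for $|t|\ge1$, and form the regularized maximum

$$F=A\Big(\frac{G+Q}2+m\Big(\frac{G-Q}2\Big)\Big).$$

Since $|m'|\le1$ and $m''\ge0$, we have $\operatorname{Hess}F\ge AI$. Also, $F=AG$ on $|x|\le R$ and $F=AQ$ on $|x|\ge2R$. So $F$ is a shell with inner slope $A$ and radius $2R$. Let $(\tau,h)$ be its data.

The function $F$ is invariant under the isometries fixing $0$ and $e$. Hence its flow preserves the axis $\mathbb{R}e$ and every half-plane bounded by it, and $h$ is zonal.

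Along all trajectories $(\ln|x|)'\ge A$, so $\tau\le d+(\ln2)/A$. On the segment from $e$ to $Re$ the field is $Ax$, so $\tau(e)\ge d$. On the segment from $-2e$ to $-Re$ the speed is at least $AR$, so $\tau(-e)\le(1+2\ln2)/A$.

Put $b=\tau+2/A$. It satisfies the three inequalities. By (4) and Lemma 4, the pair $(b,h)*(0,h^{-1})=(b,\mathrm{id})$ is attainable. □

**Proposition 1.** For every continuous $b\ge0$ on $\mathbb{S}$, the pair $(b,\mathrm{id})$ is attainable.

*Proof.* Let $\mathcal{B}$ be the set of such $b$ for which $(b,\mathrm{id})$ is attainable. It contains $0$ and is closed under sums and uniform limits. For $n=1$ the claim follows from Lemma 5, so let $n\ge2$.

If $b\in\mathcal{B}$ and $h$ is zonal, then $b\circ h\in\mathcal{B}$, because

$$(0,h)*(b,\mathrm{id})*(0,h^{-1})=(b\circ h,\mathrm{id}).$$

By passing to limits, this remains true when $\kappa$ is only a continuous nondecreasing surjection of $[0,\pi]$.

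We first show that $\mathcal{B}$ contains each function $k=c\max\{1-\omega/\rho,0\}$ with $c>0$ and $0<\rho<\pi$. Given an integer $N\geq1$, take $b$ from Lemma 5 with $d=c/N$ and $\varepsilon=N^{-2}$. For $1\le i\le N$, let $h_i$ be given by a function $\kappa_i$ as above that equals $0$ on $[0,(i-1)\rho/N]$ and $\pi$ on $[i\rho/N,\pi]$.

Suppose that $(j-1)\rho/N\le\omega\le j\rho/N$ with $1\le j\le N$. Then $b\circ h_i=b(e)$ for $i>j$ and $b\circ h_i=b(-e)$ for $i<j$. Therefore

$$(N-j)d\le\sum_{i=1}^Nb\circ h_i\le(N-j+1)d+N\varepsilon,$$

while $(N-j)d\le k\le(N-j+1)d$. If $\omega\ge\rho$, the sum is at most $N\varepsilon$ and $k=0$. So the sum differs from $k$ by at most $(c+1)/N$, and $k\in\mathcal{B}$.

Finally, every continuous nonnegative function is the uniform limit, as $\rho\to0$, of its convolutions with the kernels $k$ of integral one. The Riemann sums of these convolutions are finite sums of functions of the form $k$, with various centres $e$. □

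### 3.3 Realization of Escape Times

**Theorem 1.** Let $c>\mu>0$ and let $T:\mathbb{S}\to(0,\infty]$ be lower semicontinuous. There is a smooth $F:\mathbb{R}^n\to\mathbb{R}$ such that $\operatorname{Hess}F\ge\mu I$, $\nabla F(x)=cx$ for $|x|\le1$, and $T_{\nabla F}=T$ on $\mathbb{S}$.

*Proof.* Take continuous functions $0<T_1<T_2<\cdots$ converging to $T$. We construct shells $F_j$ with inner slope $c$, radii $R_j$ and data $(\tau_j,h_j)$ such that

$$T_j<\tau_j<T_{j+1}. \tag{5}$$

Proposition 1, applied to $(T_1+T_2)/2$, gives $F_1$. Given $F_j$, the function

$$b=\Big(\frac{T_{j+1}+T_{j+2}}2-\tau_j\Big)\circ h_j^{-1}$$

is positive and continuous. Append to $F_j$ a shell whose crossing time is sufficiently close to $b$. By (3), the result $F_{j+1}$ satisfies (5) with $j+1$ in place of $j$.

We may assume that $R_{j+1}\ge2R_j$. Indeed, Lemma 3 with a large outer slope gives a further shell of radius at least $2$ with arbitrarily small crossing time.

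Normalize $F_j(0)=0$. Then $F_{j+1}=F_j$ on $B_{R_j}$, so the $F_j$ define a smooth $F$ on $\mathbb{R}^n$ with $\operatorname{Hess}F\ge\mu I$. Its trajectory from $\theta$ reaches the radius $R_j\to\infty$ at time $\tau_j(\theta)$. By (5), the escape time is $\lim\tau_j(\theta)=T(\theta)$. □

For example, every $G_\delta$ subset of $\mathbb{S}$ is the set of directions with infinite escape time for some such $F$. If the subset is the intersection of decreasing open sets $U_j$, take $T=1+\sum_j\mathbf{1}_{U_j}$.

## 4 Problems With One Singularity

### 4.1 From Local to Global Coordinates

**Proposition 2.** Let $\mu\ge0$ and let $Y_0$ be a $\mu$-monotone operator with $Y_0(0)=0$ and $Y_0(x)=cx$ for $|x|\ge3$, where $c>\mu$. Let $\Omega\supset\overline{B_3}$ be absorbing for $Y_0$. Then $Y_0|_\Omega$ is conjugate to a $\mu$-monotone operator $Y$ on $\mathbb{R}^n$, which is a gradient if $Y_0$ is.

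*Proof.* Since $\Omega$ is open and invariant for negative times, the function

$$T(\theta)=\sup\{t\ge0:3\exp(ct)\,\theta\in\Omega\}$$

is positive and lower semicontinuous on $\mathbb{S}$. Apply Theorem 1 with a modulus in $(\mu,c)$, and put

$$Y(x)=Y_0(x)+3\nabla F(x/3)-cx.$$

Then $Y=Y_0$ for $|x|\le3$ and $Y(x)=3\nabla F(x/3)$ for $|x|\ge3$. So $Y$ is $\mu$-monotone, and it is a gradient if $Y_0$ is.

The ball $B_3$ is absorbing for $Y$ and for $Y_0|_\Omega$. A trajectory starting in it either stays there forever or reaches a point $3\theta$. In the second case the remaining time is $T(\theta)$ for both fields. Now apply Lemma 2 to the identity of $B_3$. □

**Theorem 2.** Let $X$ be convergent, with exactly one singularity $p$, and let $\mu\ge0$. If $X$ is a $\mu$-monotone operator in some chart around $p$, then $X$ is conjugate to a $\mu$-monotone operator $Y$ on $\mathbb{R}^n$. If $X$ is also a Euclidean gradient in that chart, then $Y$ can be chosen to be a gradient.

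*Proof.* After a translation and a dilation, $p=0$ and the chart contains $\overline{B_3}$. Let $\chi$ be a cut-off with compact support in $B_3$ and equal to $1$ on $B_2$. Let $\eta$ be nondecreasing, zero on $[0,1]$, positive on $(1,\infty)$, with $\eta(r)=r$ for $r\ge2$. The field $Z(x)=\eta(|x|)x/|x|$ is a monotone gradient. Put

$$Y_0=\chi X+cZ,\qquad\text{or}\qquad Y_0=\nabla(\chi f)+cZ\ \text{ if }X=\nabla f.$$

For large $c>\mu$, the operator $Y_0$ is $\mu$-monotone. It equals $X$ on $\overline{B_1}$ and $cx$ outside $B_3$, so its flow $\psi_t$ is complete.

By monotonicity, $\langle X(x),x\rangle\ge0$ on $B_3$. Since $X$ is convergent, $B_1$ is absorbing for $X$. It is also absorbing for $Y_0$. Indeed, the points whose trajectories under $-Y_0$ enter $B_1$ form an open set containing $\overline{B_1}$, and $\langle Y_0(x),x\rangle>0$ for $|x|>1$.

By Lemma 2, $X$ is conjugate to $Y_0|_\Omega$ for an absorbing $\Omega\supset B_1$. The sets $\psi_t(B_1)$ increase to $\mathbb{R}^n$. So, after composing the conjugacy with some $\psi_t$, we have $\Omega\supset\overline{B_3}$. Proposition 2 completes the proof. □

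### 4.2 Strongly Monotone Vector Fields

We shall use the theorem of Sternberg and Chen [3, 16]: if two smooth vector fields have a hyperbolic singularity at $0$ and their Taylor series are related by a formal change of variables, then they are smoothly conjugate near $0$.

**Lemma 6.** Let $X(0)=0$ and $DX(0)=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with all $\lambda_i>0$. Then, near $0$, $X$ is conjugate to $\nabla P$ for a polynomial $P$ with $\nabla P(0)=0$ and $\operatorname{Hess}P(0)=\Lambda$.

*Proof.* Consider the map $L(W)=[\Lambda x,W]$ on homogeneous polynomial fields of degree $d\ge2$. The monomial $x^\beta e_i$ is an eigenvector of $L$ with eigenvalue $\langle\beta,\lambda\rangle-\lambda_i$. If this eigenvalue vanishes, then $\beta_i=0$, and $\lambda_j<\lambda_i$ whenever $\beta_j>0$. In that case

$$\nabla(x^\beta x_i)=x^\beta e_i+\sum_j\beta_j\,\frac{x^\beta x_i}{x_j}\,e_j,$$

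and the monomials in the sum have eigenvalues $2(\lambda_i-\lambda_j)\ne0$. Hence every homogeneous field of degree $d$ is a gradient plus an element of the range of $L$. Moreover, $L$ is onto for large $d$.

A change of variables $x\mapsto x+W(x)$ adds $L(W)$ to the terms of degree $d$ and preserves those of lower degree. Proceeding degree by degree, as in the Poincaré–Dulac normal form, we transform $X$ formally into the gradient of a polynomial. The theorem of Sternberg and Chen now applies. □

**Theorem 3.** For a vector field $X$ on $M$ the following are equivalent.

1. $X$ is strongly monotone for some complete metric.
2. $X$ is convergent, it has exactly one singularity $p$, and the least real part $\alpha$ of an eigenvalue of $DX(p)$ is positive.
3. $X$ is conjugate to a strongly monotone operator on $\mathbb{R}^n$.

In this case every modulus $\mu<\alpha$ can be obtained in item 3, and no modulus $\mu>\alpha$ can be obtained in item 1. The operator in item 3 can be chosen to be a gradient iff $DX(p)$ is diagonalizable over $\mathbb{R}$, and then again every $\mu<\alpha$ can be obtained.

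*Proof.* Item 3 implies item 1. By Lemma 1, item 1 implies item 2, with $\mu\le\alpha$.

Assume item 2. Let $A=DX(p)$ and $0<\mu<\alpha$. Starting from any Euclidean norm $|\cdot|_0$ on $T_pM$, put

$$|v|^2=\int_0^\infty e^{2\mu t}|e^{-tA}v|_0^2\,dt .$$

Then $\langle Av,v\rangle=\mu|v|^2+\frac12|v|_0^2$. So $X$ is $\mu$-monotone in a small chart that is orthonormal at $p$, and Theorem 2 gives item 3.

If $A$ is diagonalizable over $\mathbb{R}$, use the chart of Lemma 6 and the last statement of Theorem 2. Conversely, if $X$ is conjugate to a gradient, then $A$ is similar to a symmetric matrix. □

If the change of variables need not be smooth at the singularity, no condition on the eigenvalues is required.

**Corollary 1.** Let $X$ be convergent, with exactly one singularity $p$, and suppose that $p$ is Lyapunov stable for $-X$. Then a homeomorphism $M\to\mathbb{R}^n$ carries the flow of $X$, preserving time, to the gradient flow of a smooth strongly convex function. For $n\ne5$ it can be chosen to be a diffeomorphism away from $p$.

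*Proof.* By [10, Theorem 1], there are an absorbing neighbourhood $U$ of $p$ and a topological embedding $h:U\to\mathbb{R}^n$ with $h\circ\varphi_{-t}=e^{-t}h$ for $t\ge0$. For $n\ne5$ it is a smooth embedding away from $p$. Its image is open, by invariance of domain. Lemma 2 extends $h$ to a map of $M$ onto an absorbing set for $Y_0(x)=x$. After a dilation this set contains $\overline{B_3}$. Apply Proposition 2 with $\mu=1/2$. □

## 5 Problems With a Manifold of Singularities

We call $X$ *normally hyperbolic* if its singular set $S$ is a non-empty submanifold of dimension $k<n$ and, at each $p\in S$, $DX(p)$ has $n-k$ eigenvalues with non-zero real parts, counted with multiplicity. These are the *normal eigenvalues*. The set $S$ need not be compact, and no uniform bounds along $S$ are assumed.

The next lemma is known (see [6], and [2] for gradient fields). We include a proof for convenience.

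**Lemma 7.** Let $X$ be normally hyperbolic, with normal eigenvalues of positive real part. The points whose trajectories under $-X$ converge to a singularity form an open neighbourhood of $S$. On it, the limit map $\Pi=\lim_{t\to\infty}\varphi_{-t}$ is smooth.

*Proof.* Near a point of $S$ choose coordinates $(s,z)$ in which $S=\{z=0\}$ and the $z$-component of $X$ satisfies $\langle X^z,z\rangle\ge\nu|z|^2$, with $\nu>0$. Since $|X|=O(|z|)$, the trajectories starting in a small ball stay in the chart, and $X\circ\varphi_{-t}=O(e^{-\nu t})$ on that ball.

The matrices $\exp(-tDX(q))$ are uniformly bounded for $t\ge0$ and nearby $q\in S$. The variational equation along each trajectory is an exponentially decaying perturbation of such a constant system. By Gronwall's inequality, its propagators are uniformly bounded. By induction and variation of constants, every spatial derivative of $\varphi_{-t}$ grows at most polynomially in $t$.

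The interpolation inequality $\|u\|_{C^j}^2\le C\|u\|_{C^0}\|u\|_{C^{2j}}$ now shows that $X\circ\varphi_{-t}$ decays exponentially in every $C^j$ norm. Hence $\Pi=\mathrm{id}-\int_0^\infty X\circ\varphi_{-t}\,dt$ is smooth on the ball. The identity $\Pi=\Pi\circ\varphi_{-t}$ gives the rest. □

### 5.1 Vector Bundles With Hyperbolic Fibres

Let $\Pi:E\to S$ be a vector bundle with a fibre inner product and a compatible connection. Denote the fibre norm by $r$ and the unit sphere bundle by $\Sigma$. Give each fibre the hyperbolic metric $dr^2+\sinh^2r\,d\theta^2$, and let $q(u,u)$ be the squared hyperbolic length of the vertical part of a tangent vector $u$. For a complete metric $g_S$ on $S$ put

$$g_E=\cosh^2r\ \Pi^*g_S+q. \tag{6}$$

This metric is complete, because $\Pi$ and $r$ are 1-Lipschitz. If $S=\mathbb{H}^k$ and the bundle and the connection are trivial, then (6) is the metric of $\mathbb{H}^n$ in Fermi coordinates.

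Away from the zero section, $E=(0,\infty)\times\Sigma$ and $q=dr^2+\sinh^2r\,\sigma$. Here $\sigma$ is the form on $\Sigma$ that is the round metric on vertical vectors and has the horizontal vectors as its kernel.

**Proposition 3.** Let $X$ be normally hyperbolic and convergent, with normal eigenvalues of positive real part. There is a vector bundle $E\to S$ with a fibre inner product that has the following property. For every compatible connection there are a metric $g_1$ on $S$ and a field $Y$ on $E$, conjugate to $X$, such that $Y$ is monotone for (6) whenever $g_S\ge g_1$.

*Proof. Step 1: a complete model.* The map $\Pi$ of Lemma 7 is a smooth retraction onto $S$, constant along trajectories. Put $E=\ker d\Pi|_S$. The exponential maps of the fibres of $\Pi$, for an auxiliary metric, identify a neighbourhood of the zero section with a neighbourhood of $S$. Under this identification $\Pi$ is the bundle projection and $X$ is vertical.

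On the fibre $E_s$ we have $X(z)=A_sz+O(|z|^2)$, where the eigenvalues of $A_s$ have positive real parts. Use the fibre inner product $\int_0^\infty|e^{-tA_s}z|_0^2\,dt$, where $|\cdot|_0$ is an auxiliary one. Then the symmetric part of $A_s$ is positive definite.

Let $\chi_0:\mathbb{R}\to[0,1]$ equal $1$ on $(-\infty,-2]$ and $0$ on $[0,\infty)$. For a small smooth function $\delta:S\to(0,1)$, set

$$\chi=\chi_0\big(\delta\ln(r/\delta)\big),\qquad Y_0=z+\chi\,(X-z).$$

For $r\le\delta$, the fibre derivative of $Y_0$ is $(1-\chi)I+\chi A_s+O(\delta)$, locally uniformly in $s$. Passing from the flat to the hyperbolic fibre metric adds an error $O(\delta^2)$. For $r\ge\delta$ we have $Y_0=r\partial_r=\operatorname{grad}(r^2/2)$, which is 1-monotone on the hyperbolic fibre. So, for a small enough $\delta$, there is a positive smooth function $c$ on $S$ with

$$(\mathcal{L}_{Y_0}q)(v,v)\ge c\,q(v,v)\quad\text{for all vertical }v. \tag{7}$$

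The flow $\psi_t$ of $Y_0$ is complete. On the tube $\{r<\delta e^{-2/\delta}\}$ we have $Y_0=X$, and this tube is absorbing for both fields. By Lemma 2, $X$ is conjugate to $Y_0|_\Omega$ for an absorbing $\Omega\subset E$.

Fix $w_0:(0,\infty)\to(0,\infty)$ with $w_0'<0$, $w_0=1/r$ for $r\le1$ and $w_0=1/r^2$ for $r\ge2$. Put $c_0=\int_1^\infty w_0$. For any smooth function $\tau$ on $S$, the map $z\mapsto\psi_{\tau(\Pi z)}(z)$ is a conjugacy of $Y_0$ to itself. Taking $\tau$ large, we may assume that $\Omega\supset\{r\le e^{c_0}\}$.

*Step 2: the escape times.* On $\Sigma$, the escape time $T$ of $Y_0|_\Omega$ is lower semicontinuous and greater than $c_0$. Write $T=c_0+\sum_{j\ge1}b_j$, with $b_j\ge0$ smooth and compactly supported. Let $\zeta$ be nondecreasing, with $\zeta=0$ for $r\le1$ and $\zeta=1$ for $r\ge2$. Put

$$w_j(r)=\frac{\zeta(r)e^{-\varepsilon_jr}}{\int_1^\infty\zeta(\rho)e^{-\varepsilon_j\rho}\,d\rho},\qquad w(r,\theta)=w_0(r)+\sum_{j\ge1}b_j(\theta)w_j(r).$$

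Each $w_j$ decreases for $r\ge2$, and it tends uniformly to zero with all its derivatives as $\varepsilon_j\to0$.

Fix a metric $g_0$ on $S$ and put $\gamma_0=\Pi^*g_0+\sigma$, a metric on $\Sigma$. Choose the $\varepsilon_j>0$ so small that the series converges with all its derivatives and

$$\partial_rw\le\tfrac12w_0',\qquad|d_\Sigma w|_{\gamma_0}^2\le\inf_{\rho\ge1}w_0(\rho)|w_0'(\rho)|\sinh2\rho. \tag{8}$$

This is possible because the infimum is positive.

Define $Y=Y_0$ for $r\le1$ and $Y=w^{-1}\partial_r$ for $r\ge1$. The field $Y$ is smooth, and its escape time from $\theta\in\Sigma$ is $\int_1^\infty w\,dr=T(\theta)$. Lemma 2, applied to the identity of $\{r<1\}$, shows that $Y$ is conjugate to $Y_0|_\Omega$, and hence to $X$.

*Step 3: monotonicity for $r\ge1$.* Let $g_S\ge g_0$ and $\gamma=\Pi^*g_S+\sigma$. For $u=a\,\partial_r+v$ with $v$ tangent to $\Sigma$,

$$w^2(\mathcal{L}_Yg_E)(u,u)=-2(\partial_rw)\,a^2-2a\,d_\Sigma w(v)+w\sinh(2r)\,|v|_\gamma^2 .$$

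This form is nonnegative, because $\partial_rw<0$ and (8) gives $|d_\Sigma w|_\gamma^2\le2w|\partial_rw|\sinh2r$.

*Step 4: monotonicity for $r\le1$.* Let $W$ be the horizontal lift of a vector field on $S$. Since $q(W,\cdot)=0$, we have $(\mathcal{L}_Yq)(W,\cdot)=-q([Y,W],\cdot)$. This form vanishes on horizontal vectors. It also vanishes along the zero section, because $W$ is tangent to that section and $Y$ is zero on it. Therefore, for horizontal $u$ and vertical $v$,

$$(\mathcal{L}_Yq)(u,u)=0,\qquad|(\mathcal{L}_Yq)(u,v)|\le Cr\,|d\Pi\,u|_{g_0}|v|_q,$$

where $C$ is a smooth function on $S$ that does not depend on $g_S$.

Since $Y$ is vertical, $\mathcal{L}_Y(\cosh^2r\,\Pi^*g_S)=\sinh(2r)\,dr(Y)\,\Pi^*g_S$. Integrating (7) along radial geodesics gives $dr(Y)\ge cr/2$. Hence

$$(\mathcal{L}_Yg_E)(u+v,u+v)\ge c|v|_q^2-2Cr\,|d\Pi\,u|_{g_0}|v|_q+cr^2|d\Pi\,u|_{g_S}^2 .$$

This is nonnegative when $g_S\ge g_1:=(1+C^2/c^2)g_0$. □

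### 5.2 The Classification

**Theorem 4.** Let $X$ be normally hyperbolic, with singular set $S$ of dimension $k$.

1. $X$ is monotone for some complete metric iff it is convergent and its normal eigenvalues have positive real parts.
2. $X$ is monotone for some Hadamard metric iff the conditions in item 1 hold and $S$ is diffeomorphic to $\mathbb{R}^k$. In this case $X$ is conjugate to a monotone field on $\mathbb{H}^n$.
3. $X$ is monotone for some Euclidean metric iff it is conjugate to a field $(s,z)\mapsto(0,Y(z))$ on $\mathbb{R}^k\times\mathbb{R}^{n-k}$, where $Y$ satisfies item 2 of Theorem 3. In particular, the normal eigenvalues must then be constant along $S$.

*Proof.* 1. Sufficiency follows from Proposition 3, since the sum of $g_1$ and a complete metric is complete.

Conversely, let $X$ be monotone for a complete metric. By Lemma 1 the normal eigenvalues have positive real parts. By Lemma 7, the set of points whose trajectories converge to a singularity is open and non-empty. We show that it is closed. Let $x_j\to x$ with $x_j$ in this set. As $\varphi_{-t}$ is 1-Lipschitz, $\{\Pi(x_j)\}$ is a Cauchy sequence, with a limit $p\in S$. Moreover,

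$$\limsup_{t\to\infty}d(\varphi_{-t}(x),p)\le d(x,x_j)+d(\Pi(x_j),p)\longrightarrow0 .$$

Since $M$ is connected, $X$ is convergent.

2. Let $X$ be monotone for a Hadamard metric. The set $S$ is convex, since it is the common fixed set of the 1-Lipschitz maps $\varphi_{-t}$. So, for $p\in S$, $\exp_p^{-1}S$ is a closed $k$-dimensional submanifold contained in $T_pS$. Hence $S=\exp_p(T_pS)$, which is diffeomorphic to $\mathbb{R}^k$.

Conversely, let $S=\mathbb{R}^k$. The bundle $E$ of Proposition 3 is isometrically trivial, and we give it the trivial connection. Choose a smooth nondecreasing function $\ell>0$, constant near $0$, such that $g_1\le\ell(|s|)^2|ds|^2$. Identify $\mathbb{R}^k$ with $T_o\mathbb{H}^k$. The map $s\mapsto\exp_o(\ell(|s|)s)$ is a diffeomorphism onto $\mathbb{H}^k$ that stretches tangent vectors at $s$ by at least $\ell(|s|)$. Thus the hyperbolic metric pulls back to a metric $g_S\ge g_1$, and with this choice (6) is the metric of $\mathbb{H}^n$.

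3. Sufficiency follows from Theorem 3, applied to $Y$. Conversely, let $X=(X^s,X^z)$ be a monotone operator. By the proof of item 2, we may assume that $S=\mathbb{R}^k\times\{0\}$. Then $\langle X(s,z),(s-s',z)\rangle\ge0$ for all $s'$, which forces $X^s=0$.

The symmetric part of $DX$ is positive semidefinite and its $(s,s)$ block is zero. Hence its mixed block is zero too, that is, $\partial_sX^z=0$. So $X=(0,Y(z))$, and by item 1 the field $Y$ has the required properties. □

## 6 Degenerate Singularities

By Theorem 2, the only obstruction to Euclidean coordinates for a convergent field with one singularity is local. We now show that this obstruction occurs.

**Theorem 5.** Let $(H,g)$ be a Hadamard manifold whose curvature does not vanish at $p$. There is a strictly monotone gradient field $X$ on $H$, with $p$ as its only singularity, that is not monotone near $p$ for any flat metric. If $H$ is the complex hyperbolic plane, then $X$ is not monotone near $p$ for any metric of constant curvature.

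*Proof. Step 1: the construction.* Let $e,\nu\in T_pH$ be unit vectors with $c=\langle e,\nu\rangle/2>0$. For $0<t<1$ put $x=\exp_p(te)$, and transport $\nu$ to $x$ along this geodesic. Fix a compactly supported cut-off $0\le\zeta\le1$ that equals $1$ within distance $2$ of $p$. With $\xi=\exp_x^{-1}$, define

$$u=\zeta\,\langle\nu,\xi\rangle+ct^{-3}|\xi|^4+t^2|\xi|^2 .$$

The Hessian of the first term vanishes at $x$. So its norm is at most $C|\xi|$, with $C$ independent of $t$. Since $\operatorname{Hess}|\xi|^2\ge2g$ on a Hadamard manifold, for small $t$ we obtain

$$\operatorname{Hess}u\ge\big(4ct^{-3}|\xi|^2-C|\xi|+2t^2\big)g\ge t^2g,\qquad u(p)=-ct+t^4<0 .$$

At $x$ we have $u=0$, $\operatorname{grad}u=\nu$ and $\operatorname{Hess}u=2t^2g$. Also, $\{u\le0\}\subset\{|\xi|\le tc^{-1/3}\}$.

Let $\chi\ge0$ be convex, vanish exactly on $(-\infty,u(p)/2]$, and satisfy $\chi'=1$ near $0$. Then $\chi\circ u$ is convex and vanishes near $p$. Its Hessian is positive definite wherever $\chi\circ u>0$.

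Let $(e_j,\nu_j)$ run through a countable dense set of such pairs, taking each value infinitely often. Denote the corresponding points and functions by $x_j$ and $f_j=\chi_j\circ u_j$. Choose $t_j\to0$ so fast that the zero sets of the $f_j$ shrink to $p$ and $f_1,\dots,f_{j-1}$ vanish near $x_j$. Then choose $\varepsilon_j>0$ decreasing so fast that $f=\sum_j\varepsilon_jf_j$ is smooth and

$$\sum_{i>j}\varepsilon_i\big(|\operatorname{grad}f_i|+|\operatorname{Hess}f_i|\big)(x_j)\le\varepsilon_jt_j^2 .$$

The function $f$ is minimal at $p$, and its Hessian is positive definite elsewhere. So $X=\operatorname{grad}f$ is strictly monotone and vanishes only at $p$. Moreover,

$$X(x_j)=\varepsilon_j\big(\nu_j+O(t_j^2)\big),\qquad\nabla X(x_j)=O(\varepsilon_jt_j^2). \tag{9}$$

*Step 2: the metrics for which $X$ is monotone.* Suppose that $X$ is monotone near $p$ for $g'$. Let $\nabla$ still denote the connection of $g$. We have

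$$(\mathcal{L}_Xg')(v,v)=(\nabla_Xg')(v,v)+2g'(\nabla_vX,v).$$

By (9), $(\nabla_{\nu_j}g')(v,v)\ge-Ct_j^2|v|^2$ at $x_j$, for large $j$. Expand this along the geodesic from $p$. For each pair $(e,\nu)$ of the dense set and each $v\in T_pH$, we get

$$(\nabla_\nu g')_p(v,v)+t\,(\nabla^2_{e,\nu}g')_p(v,v)\ge-C't^2$$

along a sequence $t\to0$. The first term is thus nonnegative for a dense set of unit vectors $\nu$, so $(\nabla g')_p=0$. It follows that $(\nabla^2_{e,\nu}g')_p(v,v)\ge0$ whenever $\langle e,\nu\rangle\ge0$. A bilinear form in $(e,\nu)$ with this property vanishes on orthogonal pairs, so it is a nonnegative multiple of $g_p$. Hence

$$(\nabla^2_{e,\nu}g')_p=\langle e,\nu\rangle\,Q$$

for a positive semidefinite form $Q$.

The difference $D=\nabla'-\nabla$ of the two connections vanishes at $p$. Koszul's formula gives, at $p$,

$$2g'\big((\nabla_eD)(u,v),w\big)=\langle e,u\rangle Q(v,w)+\langle e,v\rangle Q(u,w)-\langle e,w\rangle Q(u,v).$$

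Also, $R'(e,v)v=R(e,v)v+(\nabla_eD)(v,v)-(\nabla_vD)(e,v)$ at $p$. Take any $g$-orthonormal basis $\{v_i\}$ of $T_pH$ with $g'(v_i,v_j)=\sigma_i\delta_{ij}$. For $i\ne j$, the sectional curvatures of the coordinate planes then satisfy

$$\sigma_i\sigma_jK'_{ij}=\sigma_iK_{ij}-\tfrac12\big(Q(v_i,v_i)+Q(v_j,v_j)\big). \tag{10}$$

The scalar curvature of $g$ at $p$ is negative, so some $K_{ij}$ is negative. By (10), $K'_{ij}<0$, and $g'$ is not flat.

In the complex hyperbolic plane all $K_{ij}$ are negative. Exchanging $i$ and $j$ in (10) shows that all $\sigma_i$ are equal. So (10) holds in every orthonormal basis. If $K'$ were constant, it would follow that $K_{12}+K_{34}=K_{13}+K_{24}$. For holomorphic curvature $-4$ and a basis with $v_2=Jv_1$ and $v_4=Jv_3$, the two sides are $-8$ and $-2$. □

Thus "strongly" cannot be replaced by "strictly" in item 1 of Theorem 3, even if one asks only for a monotone operator in item 3. Likewise, the last statement in item 2 of Theorem 4 fails without normal hyperbolicity.

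## 7 The Proximal Point Algorithm

Given a Hadamard metric and a bounded sequence $\lambda_j>0$, the proximal sequence of [4] is defined by

$$X(p_{j+1})=\lambda_j\exp_{p_{j+1}}^{-1}p_j .$$

**Corollary 2.** If $X$ satisfies the conditions in item 2 of Theorem 4, there is a hyperbolic metric for which every proximal sequence is well defined and converges to a solution of (1). If $X$ satisfies item 2 of Theorem 3 and $0<\mu<\alpha$, there is a Euclidean metric for which

$$d(p_{j+1},p)\le\frac{\lambda_j}{\lambda_j+\mu}\,d(p_j,p).$$

*Proof.* The first statement follows from Theorem 4 and [4, Theorem 2], which asserts convergence for every monotone field with a singularity on a Hadamard manifold. For the second, use Theorem 3, with $p$ at the origin. The iteration becomes $Y(x_{j+1})+\lambda_jx_{j+1}=\lambda_jx_j$. Take the inner product with $x_{j+1}$. □

We now return to the problems of the introduction.

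**Example 7.1.** In Problem 1.1 put $u=p_1p_2$. The least eigenvalue of the symmetric part of $DX$ is $1+3u^2-|u||p|^2$, so $X$ is not a monotone operator. Along the flow $u'=2u(1+u^2)$, so $T_X=\frac14\ln(1+u^{-2})$. This is finite off the axes, so $X$ is not conjugate to a linear field on $\mathbb{R}^2$. However, $X$ is convergent and $DX(0)=I$. By Theorem 3, for every $0<\mu<1$ it is conjugate to the gradient of a $\mu$-strongly convex function on $\mathbb{R}^2$.

**Example 7.2.** In Problem 1.2, $X$ is the gradient of $f=e^{p_1}(\cosh p_2-1)$ for the hyperbolic metric $dp_1^2+e^{2p_1}dp_2^2$, and it is monotone for this metric [4]. Its singular set is the line $p_2=0$, with normal eigenvalue $e^{-p_1}$. By item 3 of Theorem 4, $X$ is not monotone for any Euclidean metric. In contrast, $f=2y_2^2$ is convex in the global coordinates $y=(p_1,\,e^{p_1/2}\sinh(p_2/2))$. So the optimization problem needs no curvature, while the associated singularity problem does.

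## 8 Conclusion

We characterized the monotone-transformable vector fields whose singular set is non-empty and normally hyperbolic. For such fields, curvature is never needed when the singularity is unique. When the singularities form a manifold of positive dimension, curvature can be needed, and constant curvature $-1$ does everything that a Hadamard metric can do.

The constructions use the flow of $X$, so they delimit the method without providing a cheap way to compute the metric. We have not classified the monotone-transformable germs at a degenerate singularity, nor the fields without singularities.
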